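# How far is "far enough"? The sharp cost of maximizing the distance to a random point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be an arbitrary compact subset of the unit ball of $\mathbb R^n$ over which linear functions can be maximized, and let $c$ be drawn uniformly from a ball of radius $t$. We give an algorithm which finds the point of $\mathcal S$ farthest from $c$, up to an error $\epsilon$ in the objective, in expected time $\mathrm{poly}(n,\log(1/\epsilon))\,(1+1/t)^{n/2}$. We prove that order $(1+1/t)^{(n-1)/2}$ linear maximizations are necessary. Hence no curvature of $\mathcal S$ is needed, and in this model a typical point is "far enough" for polynomial time exactly when its distance has order at least $n/\log n$. The same bounds determine the smoothed complexity of the global minimization of weakly convex functions.

## 1. Introduction

This paper determines how the cost of finding the farthest point of a set from a point $c$ decreases as $c$ moves away in a random direction. For a set of radius $1$ and a point at distance about $t\ge1$, the cost is
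$$(1+1/t)^{n/2},$$
up to a factor polynomial in $n$ and in the number of digits required. The upper bound counts both arithmetic operations and linear maximizations over the set. The lower bound counts only the latter.

The question comes from Costandin, Gavrea and Costandin [1]. For an intersection of balls of radius $R$ lying at distance more than $R$ from $c$, they reduce the problem to a sequence of convex minimizations. It is in fact enough that $c$ lie outside the convex hull of the centers [2, 3]. General convex sets are treated in [1] by approximation with intersections of balls. If the boundary of the set contains a segment, then $R$ tends to infinity with the precision, and so does the distance required of $c$. Our threshold $n/\log n$ is independent of both the shape of the set and the precision.

In the worst case, the problem is NP-hard for polytopes [4], and polynomially many oracle calls approximate it only within a factor of order $\sqrt{n/\log n}$ [5]. Drawing $c$ at random is a form of smoothed analysis [6]. The closest result of this type known to us is that of Kelner and Nikolova [7] on quasi-concave minimization over polytopes. Their bound is exponential in the rank of the objective, which equals $n$ here. Random linear costs are also known to isolate and stabilize the optimum over $0/1$ sets [8, 9]. We make no assumption on rank or discreteness.

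The proof has two parts. We first bound the expected volume of the nearly optimal points of a dual problem. We then give a branching random search whose cost is linear in this volume. Volumes of this kind are known to govern Lipschitz optimization [10], but only up to factors exponential in $n$. Such a loss would hide both the threshold and the base of the exponential.

Throughout, $\|\cdot\|$ is the Euclidean norm and $d(v,A)$ is the distance from $v$ to the set $A$. We write $B(u,r)$ for the closed ball with center $u$ and radius $r$, and put $B_r=B(0,r)$. The Lebesgue measure of $A$ is $|A|$, the standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $a_+=\max\{a,0\}$.

### 1.1. Domains and objectives of interest

Let $n\ge3$, let $\mathcal S\subseteq B_1$ be non-empty and compact, and let $\psi:\mathcal S\to\mathbb R$ be continuous. For $c\in\mathbb R^n$ we consider
$$
f_c^\star=\max_{x\in\mathcal S}f_c(x),\qquad f_c(x)=\|x-c\|^2-2\psi(x).\tag{1.1}
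$$
The farthest point problem is the case $\psi=0$. General $\psi$ will be used in Section 3.

We access $\mathcal S$ and $\psi$ through an oracle for
$$H(u)=\max_{x\in\mathcal S}\,\big(u^Tx-\psi(x)\big).$$
Given $u$ and $\zeta>0$, it returns a point $x\in\mathcal S$ and the value $\psi(x)$, with $u^Tx-\psi(x)\ge H(u)-\zeta/2$. The answer is a fixed measurable function of $(u,\zeta)$. If $\mathcal S$ and $\psi$ are convex, a call is one convex program. The *cost* of an algorithm is its number of oracle calls, real arithmetic operations (elementary functions included) and draws of uniform random numbers.

Define
$$
M_c(v)=\max_{x\in\mathcal S}\big(f_c(x)-\|x-v\|^2\big)=\|c\|^2-\|v\|^2+2H(v-c).\tag{1.2}
$$
This is a Moreau envelope, and maximizing it is Toland's dual [11] of (1.1). One oracle call solves the maximization in (1.2) up to $\zeta$. The dual gap satisfies
$$
G_c(v):=f_c^\star-M_c(v)=\min_{x\in\mathcal S}\big(\|v-x\|^2+f_c^\star-f_c(x)\big)\ \ge\ d(v,\mathcal S)^2.\tag{1.3}
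$$
The cost of our algorithm will be governed by
$$
N_c(s)=\frac{|\{v\in\mathbb R^n: G_c(v)\le s^2\}|}{|B_s|},\qquad s>0.
$$

## 2. Main results

We bound the expectation of $N_c(s)$ in Section 2.1 and construct an inclusion test in Section 2.2. In Section 2.3 we combine the two and prove the matching lower bound.

### 2.1. The volume of the nearly optimal set

Let $A,A'\subset\mathbb R^n$ be bounded measurable sets. A *gap function* on $A\times A'$ is a **non-negative** function of the form
$$D(x,y)=p(x)+q(y)-x^Ty,$$
with $p$ and $q$ bounded and measurable.

The first lemma says that no gap function is small more often than $\|x-y\|^2/2$, in the sense of Gaussian Laplace transforms. It is a relative of the functional Santaló inequality [12]. The monotonicity argument in its proof is the integral maximum principle from the theory of heat kernels [13].

**Lemma 2.1.** *For every gap function $D$ on $A\times A'$ and every $\beta\ge0$,*
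$$\int_{A\times A'}e^{-\beta D(x,y)}\,d\gamma(x)\,d\gamma(y)\le(1+2\beta)^{-n/2}.$$

*Proof.* Assume that $\beta>0$ and that $A,A'$ are non-empty. Define $\sigma,\tau_0>0$ by
$$\sigma^2=\frac{1+\beta}{1+2\beta},\qquad e^{-\tau_0}=\frac{\beta}{1+\beta}.$$
The measure $(1+2\beta)^{n/2}e^{-\beta\|x-y\|^2/2}\,d\gamma(x)\,d\gamma(y)$ is the law of $(\sigma X,\sigma Y)$, where $X,Y$ are jointly Gaussian standard vectors with cross-covariance $e^{-\tau_0}\mathrm{Id}$. On $(A/\sigma)\times(A'/\sigma)$ write
$$\beta D(\sigma x,\sigma y)=\tfrac12\beta\sigma^2\|x-y\|^2-p_1(x)+q_1(y),$$
with $p_1,q_1$ bounded. We must prove that
$$
\mathbb E\big[e^{p_1(X)-q_1(Y)}\,\mathbf 1\{\sigma X\in A,\ \sigma Y\in A'\}\big]\le1.\tag{2.1}
$$

Since $D\ge0$ and $\beta\sigma^2=1/(2\sinh\tau_0)\le1/(2\tau_0)$, we have $p_1(x)-q_1(y)\le\|x-y\|^2/(4\tau_0)$. Set
$$F(x)=\min\Big\{\sup p_1,\ \inf_{y\in A'/\sigma}\Big(q_1(y)+\frac{\|x-y\|^2}{4\tau_0}\Big)\Big\}.$$
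This function is bounded and Lipschitz on $\mathbb R^n$, and $F\ge p_1$ on $A/\sigma$. For $\tau>0$ define
$$
\Phi_\tau(y)=\sup_{x\in\mathbb R^n}\Big(F(x)-\frac{\|x-y\|^2}{4\tau}\Big),\qquad
U_\tau(y)=\int e^{F(e^{-\tau}y+\sqrt{1-e^{-2\tau}}\,z)}\,d\gamma(z),
$$
and put $\Phi_0=F$, $U_0=e^F$. Note that $\Phi_{\tau_0}\le q_1$ on $A'/\sigma$.

By the Hopf–Lax theorem [14, Section 3.3], the bounded function $\Phi$ is Lipschitz in $(\tau,y)$ and satisfies $\partial_\tau\Phi=\|\nabla\Phi\|^2$ almost everywhere. The function $U$ solves the Ornstein–Uhlenbeck equation $\partial_\tau U=\Delta U-y^T\nabla U$. It is bounded, as are its first two spatial derivatives when $\tau$ stays away from $0$. Hence
$$I(\tau)=\int U_\tau^2\,e^{-2\Phi_\tau}\,d\gamma$$
is continuous on $[0,\tau_0]$ and locally Lipschitz on $(0,\tau_0]$. Gaussian integration by parts gives, for almost every $\tau$,
$$
\begin{aligned}
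I'(\tau)&=2\int\big(U(\Delta U-y^T\nabla U)-U^2\|\nabla\Phi\|^2\big)e^{-2\Phi}\,d\gamma\\
&=-2\int\|\nabla U-U\nabla\Phi\|^2e^{-2\Phi}\,d\gamma\le0 .
\end{aligned}
$$
Thus $I(\tau_0)\le I(0)=1$. The left side of (2.1) is at most
$$\mathbb E\,e^{F(X)-\Phi_{\tau_0}(Y)}=\int U_{\tau_0}e^{-\Phi_{\tau_0}}\,d\gamma\le\sqrt{I(\tau_0)}\le1.\qquad\square$$

Let $\omega(\delta)=\delta(2-\delta)$ for $0\le\delta\le1$, and $\omega(\delta)=1$ for $\delta\ge1$. For $a,r,\delta>0$ and $\lambda\ge1$ we have
$$
\omega(\lambda\delta)\le\lambda\,\omega(\delta),\qquad a^2\omega(\delta)\le(a-r)^2+2ar\delta.\tag{2.2}
$$
The first inequality follows from concavity. In the second, the difference of the two sides is $(r-a(1-\delta))^2$ when $\delta\le1$, and it increases with $\delta$ when $\delta\ge1$.

**Lemma 2.2.** *Let $D$ be a gap function on $A\times A'\subseteq B_a\times B_t$. For every $\delta>0$,*
$$|\{(x,y)\in A\times A': D(x,y)\le at\delta\}|\le4n\,\omega(\delta)^{n/2}\,|B_a|\,|B_t|.$$

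*Proof.* We may assume $\delta<1$. Put $w=2-\delta$. The statement is unchanged if $x$ and $y$ are multiplied by two positive constants and $D$ by their product. We may therefore take $a=t=\sqrt{n/w}$.

On $B_a$ the density of $\gamma$ is at least $(2\pi)^{-n/2}e^{-n/(2w)}$. Stirling's bound $\Gamma(z+1)\le e\sqrt z\,(z/e)^z$, valid for $z\ge1$, gives $|B_a|\ge(2\pi e/w)^{n/2}/(2\sqrt n)$. So the uniform probability measure on $B_a\times B_t$ is at most
$$4n\,w^ne^{n(1/w-1)}\;\gamma\otimes\gamma.$$
By Markov's inequality and Lemma 2.1, the uniform probability of our set is at most
$$4n\,w^ne^{n(1/w-1)}\,e^{\beta n\delta/w}(1+2\beta)^{-n/2}.$$
Choose $\beta=(1-\delta)/\delta$. Then $\beta\delta/w=1-1/w$ and $1+2\beta=w/\delta$, so the bound equals $4n(w\delta)^{n/2}$. $\square$

**Theorem 2.3.** *Let $c=c_0-y$, where $c_0\in\mathbb R^n$ is fixed and $y$ is uniform in $B_t$. Put $\rho(y)=\max_{x\in\mathcal S}\|x+y\|$. For all $s>0$ and $r\ge t$,*
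$$
\mathbb E\big[N_c(s)\,\mathbf 1\{\rho(y)\le r\}\big]\le11n^2\,(r/t)^{n/2}.\tag{2.3}
$$
*In particular, $\mathbb E\,N_c(s)\le11n^2(1+1/t)^{n/2}$ for every $s>0$.*

*Proof.* Let $A'=\{y\in B_t:\rho(y)\le r\}$. Substitute $u=v+y$ and write $G(u,y)=G_{c_0-y}(u-y)$. The left side of (2.3) equals
$$\frac{|\{(u,y)\in\mathbb R^n\times A':G(u,y)\le s^2\}|}{|B_s|\,|B_t|}.$$
By (1.2),
$$G(u,y)=f^\star_{c_0-y}-\|c_0-y\|^2+\|u-y\|^2-2H(u-c_0).$$
Hence $G/2$ has the form $p(u)+q(y)-u^Ty$, with $p,q$ continuous. For $y\in A'$, (1.3) gives
$$
G(u,y)\ge d(u,\mathcal S+y)^2\ge(\|u\|-r)_+^2.\tag{2.4}
$$
Thus only points $u\in B_{r+s}$ contribute. Put $a_i=r+is/n$, and split this ball into $A_0=B_{a_1}$ and the shells $A_i=B_{a_{i+1}}\setminus B_{a_i}$, $1\le i<n$.

Fix $i$. By (2.4), $D_i=\frac12\big(G-(is/n)^2\big)$ is a gap function on $A_i\times A'$. Let $a=a_{i+1}$ and define $\delta>0$ by $2ar\delta=s^2(1-i^2/n^2)$. The condition $G\le s^2$ becomes $D_i\le at\,(r\delta/t)$. By Lemma 2.2 and the first inequality in (2.2), the contribution of $A_i$ is at most
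$$4n\,(r/t)^{n/2}\big(a^2\omega(\delta)/s^2\big)^{n/2}.$$
The second inequality in (2.2) gives
$$a^2\omega(\delta)\le\frac{(i+1)^2s^2}{n^2}+s^2\Big(1-\frac{i^2}{n^2}\Big)\le s^2\Big(1+\frac2n\Big).$$
So each of the $n$ contributions is at most $4en(r/t)^{n/2}$, which proves (2.3). The last statement follows from $\rho(y)\le t+1$. $\square$

### 2.2. Test for the inclusion of a set in a ball

When $\psi=0$, the inequality $b\ge f_c^\star$ says that $\mathcal S\subseteq B(c,\sqrt b)$. Starting from such a bound $b$, our test looks for a point whose value is close to $b$. Repeated failure will show that a slightly smaller bound also holds.

The test is a splitting procedure of the "go with the winners" type [15], with random walks inside level sets as in [16]. Our level sets may be disconnected, so the walks need not mix. It suffices that they spread out any function concentrated on a small volume. This will follow from the Sobolev form of the isoperimetric inequality [17],
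$$\int\|\nabla F\|\ge n|B_1|^{1/n}\|F\|_{n/(n-1)},$$
valid for compactly supported Lipschitz $F$. Together with Hölder's inequality, it gives
$$
\int\|\nabla F\|\ge\frac ns\int F\qquad\text{if } F\ge0 \text{ and } |\{F>0\}|\le|B_s|.\tag{2.5}
$$

One step of the *ball walk* of radius $\ell$ in a set $V$ is defined as follows. From $v\in V$, stay put with probability $1/2$. Otherwise draw a uniform point of $B(v,\ell)$, and move there if it belongs to $V$. The transition operator $Q$ is self-adjoint on $L^2(V)$, has spectrum in $[0,1]$, and preserves non-negativity and integrals. Functions on $V$ are extended by zero.

**Lemma 2.4.** *Let $s>0$, $0<\alpha\le1/4$ and $\delta=s\ln2/n$. Let $V,V'$ be bounded non-empty measurable sets with*
$$\{v:d(v,V')<(1-\alpha)\delta\}\subseteq V.$$
*Let $Q$ be the ball walk of radius $\ell=\alpha\delta$ in $V$, and let $k\ge100n^2/\alpha^4$ be an integer. Every non-negative $g\in L^2$ which vanishes outside $V'$ satisfies*
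$$\|Q^kg\|_2^2\le\frac{e^{4\alpha}}2\|g\|_2^2+\frac{2\|g\|_1^2}{|B_s|}.$$

*Proof.* Assume $g\ne0$. Put $X=\|Q^kg\|_2$ and $h=Q^{2k}g$. Then $X^2=\int gh$ and $\|h\|_2\le X$. Let $\nu=\mathbf 1_{B_\ell}/|B_\ell|$. Since $z^{2k}(1-z)\le1/(2k)$ on $[0,1]$,
$$\frac14\int_{V\times V}\nu(v-v')\big(h(v)-h(v')\big)^2\,dv\,dv'=\int h\,(h-Qh)\le\frac{X^2}{2k}.$$
Define
$$W=\{v:d(v,V')<(1-2\alpha)\delta\},\qquad \eta(v)=2n\Big(\int\nu(v-v')\big(h(v)-h(v')\big)^2dv'\Big)^{1/2}.$$
For $v\in W$ we have $B(v,\ell)\subseteq V$. Therefore
$$
\|\eta\|_{L^2(W)}\le2n\sqrt{2/k}\,X\le\alpha^2X/3.\tag{2.6}
$$

The function $\nu_1(z)=(n+1)(1-\|z\|/\ell)\nu(z)$ is a Lipschitz probability density. It satisfies $\nu_1\le2n\nu$, $\|\nabla\nu_1\|\le2n\nu/\ell$ and $\int\nabla\nu_1=0$. So $\tilde h=\nu_1*h$ is Lipschitz with compact support, and the Cauchy–Schwarz inequality gives, almost everywhere,
$$|\tilde h-h|\le\eta,\qquad\|\nabla\tilde h\|\le\eta/\ell.$$
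Put $\tau=\|g\|_1/|B_s|$ and $J=(\tilde h-\tau)_+$. Then $\|J\|_2\le X$. Since $\int\tilde h=\|g\|_1$, Markov's inequality gives $|\{J>0\}|\le|B_s|$.

Let $\kappa=n/s=(\ln2)/\delta$, and consider the cutoff
$$\chi(v)=\big(2^{1-2\alpha}e^{-\kappa d(v,V')}-1\big)_+ .$$
It takes values in $[0,1]$, vanishes outside $W$, and equals its maximum $2^{1-2\alpha}-1$ on $V'$. Its gradient has norm at most $\kappa(\chi+1)$ and vanishes almost everywhere on $V'$. Hence
$$\kappa\chi-\|\nabla\chi\|\ge\kappa\big(2^{1-2\alpha}\mathbf 1_{V'}-1\big)\quad\text{almost everywhere}.$$
Apply (2.5) to $F=\chi J^2$. Using (2.6) and $\kappa\ell=\alpha\ln2$, we obtain
$$
2^{1-2\alpha}\int_{V'}J^2\le\int J^2+\frac2\kappa\int_WJ\|\nabla J\|\le\Big(1+\frac{2\alpha}{3\ln2}\Big)X^2\le(1+\alpha)X^2 .
$$

Finally, $h\le J+\eta+\tau$ and $g$ vanishes outside $V'\subseteq W$. Therefore
$$X^2=\int gh\le\theta\|g\|_2X+\tau\|g\|_1,\qquad\text{where}\quad\theta=2^{\alpha-1/2}\sqrt{1+\alpha}+\frac{\alpha^2}3\le\frac{e^{2\alpha}}{\sqrt2}.$$
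The inequality $2\theta\|g\|_2X\le\theta^2\|g\|_2^2+X^2$ completes the proof. $\square$

We now describe the test. Put
$$s_j=n\,2^{-j/n},\qquad\delta_j=\frac{s_{j+1}\ln2}{n}\qquad(j\ge0).$$
The input is a number $b$ and an integer $L\ge1$. Set
$$\alpha=\frac1{4L},\qquad k=\frac{100n^2}{\alpha^4},\qquad\zeta=(\alpha\delta_{L-1})^2.$$
Let $x(v)$ be the oracle's answer to $(v-c,\zeta)$. Define the decreasing sets
$$V_0=B_{n+1},\qquad V_j=\{v\in V_0:f_c(x(v))-\|x(v)-v\|^2\ge b-s_j^2\}\quad(1\le j\le L).$$
Membership in $V_j$ is decided by one oracle call.

**Test$(b,L)$.**

1. Place one particle of generation $0$ uniformly in $V_0$.
2. From each particle of generation $j<L$, run two independent ball walks in $V_j$, each of radius $\alpha\delta_j$ and length $k$. Each endpoint lying in $V_{j+1}$ becomes a particle of generation $j+1$.
3. If generation $L$ contains a particle $v$, report success and return $x(v)$.

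A returned point always belongs to $\mathcal S$ and has value at least $b-s_L^2$. Each particle costs $O(nk)$, and there are always fewer than $2^{L+1}$ particles.

**Theorem 2.5.** *Assume $b\ge f_c^\star$.*

1. *For $1\le j\le L$, the expected size of generation $j$ is at most $N_c(s_j)$.*
2. *If also $b\le f_c^\star+(s_L/(2n))^2$, the test succeeds with probability at least $1/(40L^2)$.*

*Proof.* The function
$$\phi(v)=\sqrt{b-M_c(v)}=\min_{x\in\mathcal S}\sqrt{\|v-x\|^2+b-f_c(x)}$$
is $1$-Lipschitz, and $\phi(v)\ge\sqrt{G_c(v)}\ge\|v\|-1$. By the accuracy of the oracle,
$$
\{\phi\le s_j-\sqrt\zeta\}\subseteq V_j\quad(0\le j\le L),\qquad V_j\subseteq\{\phi\le s_j\}\quad(1\le j\le L).\tag{2.7}
$$
Since $2^j|B_{s_j}|=|B_n|$, we also have
$$
2^j|B_{s_j}|\le|V_0|\le e\,2^j|B_{s_j}|.\tag{2.8}
$$

The walk in $V_j$ preserves Lebesgue measure on $V_j$. By induction, the expected number of particles of generation $j$ in a measurable set $A\subseteq V_j$ is $2^j|A|/|V_0|$. Together with (2.7) and (2.8), this proves the first statement.

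For the second, let $Z$ be the size of generation $L$ and put $m=\mathbb EZ=2^L|V_L|/|V_0|$. A maximizer $x^\star$ of $f_c$ satisfies $\phi(x^\star)\le s_L/(2n)$. Also $\sqrt\zeta\le s_L/(2n)$. Hence $V_L\supseteq B(x^\star,(1-1/n)s_L)$, and
$$m\ge(1-1/n)^n/e\ge1/10.$$

We have $s_j-s_{j+1}\ge\delta_j$ and $\alpha\delta_j\ge\sqrt\zeta$ for $j<L$. Thus $d(v,V_{j+1})<(1-\alpha)\delta_j$ implies $\phi(v)\le s_j-\sqrt\zeta$, and so $v\in V_j$. Lemma 2.4 therefore applies to the walk $Q_j$ in $V_j$, with $V'=V_{j+1}$ and $s=s_{j+1}$.

Let $g_j(v)$ be the expected number of descendants in generation $L$ of a particle of generation $j$ at $v\in V_j$. Then
$$g_L=\mathbf 1_{V_L},\qquad g_j=2Q_j^kg_{j+1},\qquad\|g_j\|_1=2^{-j}m|V_0|.$$
Put $\mu_j=2^j\|g_j\|_2^2/|V_0|$. Lemma 2.4 and (2.8) give
$$\mu_L=m,\qquad\mu_j\le e^{1/L}\mu_{j+1}+4e\,m^2.$$
Consequently $\mu_j\le e(m+4eLm^2)\le57Lm^2$ for all $j$.

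Count ordered pairs of distinct particles of generation $L$ according to their last common ancestor. For an ancestor of generation $j$ at $v$, the two branches are independent, and each has on average $g_j(v)/2$ descendants in generation $L$. Thus
$$\mathbb E\,Z(Z-1)=\sum_{j<L}\frac{2^j}{|V_0|}\int2\Big(\frac{g_j}2\Big)^2=\frac12\sum_{j<L}\mu_j\le29L^2m^2 .$$
As $m\le10m^2$, we get $\mathbb EZ^2\le40L^2m^2$. Hence $\mathbb P(Z>0)\ge m^2/\mathbb EZ^2\ge1/(40L^2)$. $\square$

### 2.3. Complexity analysis

The next two theorems together form the **main result**.

**Theorem 2.6.** *There is a randomized algorithm with the following properties, for all $\mathcal S,\psi$ as in Section 1.1 and all $\epsilon,\xi\in(0,1/2)$.*

1. *For every $c$, it returns $\hat x\in\mathcal S$ such that $f_c(\hat x)\ge f_c^\star-\epsilon$ with probability at least $1-\xi$.*
2. *If $c$ is uniform in a ball of any center and any radius $t>0$, its expected cost is at most*
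$$\mathrm{poly}\big(n,\log(1/\epsilon),\log(1/\xi)\big)\cdot(1+1/t)^{n/2}.$$

*The polynomial is universal. The algorithm uses polynomial memory and is given neither $t$ nor the center of the ball.*

*Proof.* Put
$$I=\lceil16n^2\ln(2/\epsilon)\rceil,\qquad\bar L=\Big\lceil\frac n2\log_2\frac{4n^2}\epsilon\Big\rceil,\qquad K=\big\lceil40\bar L^2\ln(2^{\bar L}I/\xi)\big\rceil.$$
Let $\hat x$ be the oracle's answer to $(-c,1)$. By (1.2), $f_c(\hat x)\ge M_c(0)-1\ge f_c^\star-2$. Set $b=f_c(\hat x)+2$, so that $b\ge f_c^\star$. While the gap $\Gamma=b-f_c(\hat x)$ exceeds $\epsilon$, perform the following round.

- Take the least $L$ with $s_L^2\le\Gamma/2$, and run Test$(b,L)$ independently $K$ times.
- If some run succeeds, replace $\hat x$ by the point it returns. Otherwise decrease $b$ by $(s_L/(2n))^2$.

*Termination.* As $\Gamma\le2$ and $s_0=n$, we have $L\ge1$. Minimality of $L$ gives $s_L^2\ge\Gamma/4>\epsilon/4$, and so $L\le\bar L$. After a success the gap is at most $\Gamma/2$. After a failure it is at most $(1-1/(16n^2))\Gamma$. Hence there are at most $I$ rounds.

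*Correctness.* Suppose that a round starts with $b\ge f_c^\star$ and ends with $b<f_c^\star$. Then the second statement of Theorem 2.5 applied, and yet all $K$ runs failed. Conditionally on the past, this has probability at most $e^{-K/(40\bar L^2)}\le\xi2^{-\bar L}/I$. So $b\ge f_c^\star$ holds throughout, except with probability at most $\xi2^{-\bar L}$. This proves the first statement.

*Cost.* Fix $c$. If a round starts with $b\ge f_c^\star$, Theorem 2.5 bounds its conditional expected cost by $O(Knk)\big(1+\sum_{j=1}^{\bar L}N_c(s_j)\big)$. A round starts with $b<f_c^\star$ with probability at most $2^{-\bar L}$, and then it costs $O(Knk2^{\bar L})$. Since $k=O(n^2\bar L^4)$, we obtain
$$
\mathbb E[\text{cost}\mid c]\le\Lambda\Big(1+\sum_{j=1}^{\bar L}N_c(s_j)\Big),\qquad\Lambda=O(IKn^3\bar L^4).\tag{2.9}
$$
Averaging over $c$ with Theorem 2.3 proves the second statement. A depth-first traversal of the particles stores $O(\bar L)$ points. $\square$

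The lower bound holds already for convex bodies, $\psi=0$ and an exact oracle. It uses the classical device of hiding spikes outside a ball; see [5].

**Theorem 2.7.** *Let $t>0$, $\lambda=1+1/t$ and $0<\epsilon\le1/(n^2\lambda)$. Let $\psi=0$ and let $c$ be uniform in $B_t$. Suppose that, for every convex body $B_{1/2}\subseteq\mathcal S\subseteq B_1$, a randomized algorithm with an exact oracle returns $\hat x\in\mathcal S$ satisfying $\|\hat x-c\|^2\ge f_c^\star-\epsilon$ with probability at least $1/2$. Then, for some such body, its expected number of oracle calls is at least*
$$\frac14\Big\lfloor\frac{\lambda^{(n-1)/2}}{45}\Big\rfloor .$$

*Proof.* Put $\delta=1/(n\lambda)$ and $\delta'=(1-1/n)\lambda\delta\le1/n$. For a unit vector $\theta$, consider the cap
$$C(\theta,h)=\{x:\|x\|=1,\ \theta^Tx\ge1-h\}.$$
Its normalized surface measure $m(h)$ is proportional to $\int_0^h(z(2-z))^{(n-3)/2}\,dz$. Hence
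$$\frac{m(\delta')}{m(\delta)}\ge\Big(\frac{\delta'}\delta\Big)^{(n-1)/2}\Big(1-\frac1{2n}\Big)^{(n-3)/2}\ge\frac{\lambda^{(n-1)/2}}3 .$$
Let $\Pi$ be a uniform Poisson process on the unit sphere, independent of $c$, with $3/m(\delta')$ points on average. Set
$$\mathcal S=\mathrm{conv}(B_{1-\delta}\cup\Pi).$$
A given cap of height $\delta'$ misses $\Pi$ with probability $e^{-3}$. A given cap of height $\delta$ meets $\Pi$ with probability at most $p=9\lambda^{-(n-1)/2}$.

Fix $c$ with $\tau=\|c\|\in(0,t]$. Points of $C(-c/\tau,\delta')$ have squared distance at least $(1+\tau)^2-2\tau\delta'$ from $c$. Points of $B_{1-\delta}$ have squared distance at most $(1+\tau-\delta)^2$. Since $\tau\lambda\le1+\tau$, the first quantity exceeds the second by at least
$$2\delta(1+\tau)/n-\delta^2>\delta/n\ge\epsilon.$$
So, except with probability $e^{-3}$, no point of $B_{1-\delta}$ is a correct answer.

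Fix also the random choices of the algorithm, and run it on the ball $B_{1-\delta}$ for at most $q$ calls. The zero query is always answered by $0$. The non-zero queries and the output, if there is a non-zero one, determine at most $q+1$ directions, all independent of $\Pi$.

Except with probability $(q+1)p$, the caps of height $\delta$ around these directions all miss $\Pi$. In that case the oracle for $\mathcal S$ gives the same answers to these queries. Moreover, the support function of $\mathcal S$ in the direction of the output is $1-\delta$. So the output lies either in $B_{1-\delta}$ or outside $\mathcal S$. Therefore
$$\mathbb P(\text{correct answer after at most }q\text{ calls})\le e^{-3}+(q+1)p.$$
Take $q+1=\lfloor1/(5p)\rfloor$; if this is zero there is nothing to prove. The right side is then below $1/4$. Thus the algorithm makes at least $q+1$ calls with probability at least $1/4$. Averaging over $\Pi$ gives the required body. $\square$

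For $t\ge1$, the quantities $\lambda^{n/2}$ and $\lambda^{(n-1)/2}$ differ by a factor of at most $\sqrt2$, and one may take $\epsilon=1/(2n^2)$. The two theorems therefore give the following threshold.

**Corollary 2.8.** *Let $t=t(n)\ge1$ and let $c$ be uniform in $B_t$. The farthest point problem over all convex bodies in $B_1$, given by their oracles, can be solved at expected cost $\mathrm{poly}(n,\log(1/\epsilon))$ if and only if $t=\Omega(n/\log n)$.*

**Remark 2.9.** The randomness of $c$ is needed at every distance. If $\mathcal S$ lies in the hyperplane $c^\perp$, then $\|x-c\|^2=\|x\|^2+\|c\|^2$ on $\mathcal S$. The problem then becomes norm maximization, which is NP-hard for polytopes [4].

**Remark 2.10.** Thin sets allow closer points. Suppose that $\mathcal S$ lies in the unit $\ell_1$ ball, as does every subset of the standard simplex. In the notation of Theorem 2.3, $\rho(y)^2\le t^2+2\|y\|_\infty+1$. The standard bound $\mathbb P(|y_i|\ge t\tau)\le2e^{-n\tau^2/2}$ shows that $\rho(y)\le r$ with probability at least $1-2/n^2$, where
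$$r^2=t^2+2t\sqrt{6(\ln n)/n}+1.$$
For $t\ge\sqrt{n/\ln n}$ we have $(r/t)^{n/2}\le n^2$. By (2.3), (2.9) and Markov's inequality, the same algorithm then has polynomial cost with probability at least $1-1/n$.

## 3. An Application

Let $\mathcal K\subseteq B_R$ be non-empty, compact and convex. Let $F:\mathcal K\to\mathbb R$ be continuous and *$\mu$-weakly convex* for some $\mu>0$, meaning that $F+\frac\mu2\|\cdot\|^2$ is convex. Every function with a $\mu$-Lipschitz gradient has this property, so indefinite quadratic programs are included. We consider the global minimization of $F$ after a random linear perturbation.

**Theorem 3.1.** *Let $g$ be uniform in $B_\sigma$, and let $\epsilon,\xi\in(0,1/2)$. There is an algorithm which, with probability at least $1-\xi$, returns $\hat z\in\mathcal K$ satisfying*
$$F(\hat z)-g^T\hat z\le\min_{z\in\mathcal K}\big(F(z)-g^Tz\big)+\epsilon\mu R^2.$$
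*Its expected cost is at most*
$$\mathrm{poly}\big(n,\log(1/\epsilon),\log(1/\xi)\big)\cdot\Big(1+\frac{\mu R}\sigma\Big)^{n/2}.$$
*Here an oracle call approximately solves a convex program $\min_{z\in\mathcal K}\big(F(z)+\frac\mu2\|z\|^2-u^Tz\big)$. For any fixed ratio $\mu R/\sigma$, the base $\sqrt{1+\mu R/\sigma}$ of this exponential is optimal among algorithms which access $\mathcal K$ through these programs.*

*Proof.* Put
$$\mathcal S=\mathcal K/R,\qquad\psi(x)=\frac{F(Rx)}{\mu R^2}+\frac{\|x\|^2}2,\qquad c=-\frac g{\mu R}.$$
Then $\psi$ is convex, the oracle of Section 1.1 is a rescaling of the stated program, and $c$ is uniform in $B_t$ with $t=\sigma/(\mu R)$. For $z=Rx$,
$$f_c(x)=\|c\|^2-\frac2{\mu R^2}\big(F(z)-g^Tz\big).$$
The upper bound follows from Theorem 2.6. The choice $F(z)=-\frac\mu2\|z\|^2$ gives $\psi=0$, so optimality follows from Theorem 2.7. $\square$

**Remark 3.2.** For every $\sigma>0$ the dependence on the precision is polylogarithmic, with a degree independent of $n$. The dependence on $n$ is subexponential when $\sigma/(\mu R)\to\infty$, and polynomial when $\sigma=\Omega(\mu Rn/\log n)$.

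## 4. Conclusion and future work

The tractability of distant points, observed in [1] for intersections of balls, holds for typical points over every compact set with a linear optimization oracle. The factor $(1+1/t)^{n/2}$ describes the whole passage from exponential to polynomial cost.

Our lower bound concerns oracle access, and it leaves open whether explicitly given polytopes or intersections of balls have a smaller threshold. The polynomial factor in Theorem 2.6 has a high degree, which we have not tried to reduce. It would also be useful to know whether the same rate can be attained by an algorithm that never errs.

## References

[1] M. Costandin, B. Gavrea and B. Costandin, *Maximizing the distance to a "far enough" point over the intersection of hyper-disks*, arXiv preprint, July 2020.

[2] Y. Xia, M. Yang and S. Wang, *Chebyshev center of the intersection of balls: complexity, relaxation and approximation*, arXiv:1901.07645.

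[3] M. Costandin, *On maximizing the distance to a given point over an intersection of balls II*, arXiv:2307.13015.

[4] H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, *Computational complexity of norm-maximization*, Combinatorica 10, 1990.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika 48, 2001.

[6] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51, 2004.

[7] J. A. Kelner and E. Nikolova, *On the hardness and smoothed complexity of quasi-concave minimization*, Proc. FOCS, 2007.

[8] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. 35, 2006.

[9] M. P. Friedlander, *Smoothed analysis of stability radii over 0/1 polytopes*, arXiv:2611.01584.

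[10] F. Bachoc, T. Cesari and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*, arXiv:2102.01977.

[11] J. F. Toland, *Duality in nonconvex optimization*, J. Math. Anal. Appl. 66, 1978.

[12] S. Artstein-Avidan, B. Klartag and V. Milman, *The Santaló point of a function, and a functional form of the Santaló inequality*, Mathematika 51, 2004.

[13] A. Grigor'yan, *Integral maximum principle and its applications*, Proc. Roy. Soc. Edinburgh Sect. A 124, 1994.

[14] L. C. Evans, *Partial Differential Equations*, 2nd ed., American Mathematical Society, 2010.

[15] D. Aldous and U. Vazirani, *"Go with the winners" algorithms*, Proc. FOCS, 1994.

[16] T. Dimitriou and R. Impagliazzo, *Towards an analysis of local optimization algorithms*, Proc. STOC, 1996.

[17] H. Federer and W. H. Fleming, *Normal and integral currents*, Ann. of Math. 72, 1960.
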